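# Long-term Forecasting beyond the Linear Residual: A Sharp Bound on the Total Gain of Bounded-Width Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear maps from the look-back to the horizon are hard to beat in long-term forecasting, and existing explanations assume a model of the data. We give a bound that needs only stationary second moments, normalized so that $\mathbb E y_t^2\le 1$. Add to the linear model any encoder, with any inputs, followed by a linear head of width $h$. Let $G_h(H)$ be the largest possible reduction in mean squared error at horizon $H$, with look-back at least $H$. We prove that
$$\sum_{j\ge0}\big(G_h(2^j)-\varepsilon\big)_+\le\log_2(1+6h/\varepsilon),$$
and that this is sharp up to a factor $1+o(1)$ as $h\to\infty$ and $\varepsilon\to0$. The bound controls most horizons rather than each one, and it is informative when the horizons extend well beyond $h$. We derive an out-of-sample version for arbitrary bounded sequences that are long relative to the horizon. We also derive bounds against forecasters of unlimited width for several classes of non-linear and seasonal dynamics.

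## 1 Introduction

In long-term forecasting, a model maps a look-back window to a long block of future values. Zeng et al. (2023) found that a single linear map, applied to each channel separately, outperformed several Transformers on this task. Das et al. (2023) responded with TiDE, which keeps the linear map as a global residual connection and adds a dense encoder and decoder. This design raises a precise question: how much can the non-linear branch add to the linear one?

Das et al. prove that a linear model is near optimal for one-step prediction in a linear dynamical system (LDS) whose transition matrix satisfies $0\preceq A\preceq\gamma I$ with $\gamma<1$. They leave open an analysis that includes non-linearity and quantifies the effect of seasonality and trends. An analysis of linear systems cannot tell whether linear forecasters do well because the data are linear or because the horizon is long.

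In this paper, we show that long horizons are enough, on average over scales, when the head has bounded width. The non-linear branch has a finite budget that is shared among all doublings of the horizon, and we determine this budget to leading order. The encoder may use attention, other channels, covariates and an unlimited past.

The *main contributions* are the following.

- For every stationary series with second moment at most one, the gains of a width-$h$ linear head in excess of $\varepsilon$ sum to at most $\log_2(1+6h/\varepsilon)$ over dyadic horizons. We prove a lower bound that matches for large $h$ and small $\varepsilon$. In particular, a head of width $H^\alpha$ gains at most $\alpha+o(1)$ on average over the dyadic horizons up to $H$.

- Under assumptions on the dynamics, we remove the restriction on the architecture. For instance, take $s$ seasonal frequencies whose amplitudes are arbitrary functions of a lazy reversible Markov chain. The budget of the Bayes forecaster is then at most $\log_2 s+O(\log(1/\varepsilon))$, with no spectral gap.

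- For bounded series, we show that the linear competitor can be learned. Against models whose own linear residual has bounded Frobenius norm, ridge regression needs a number of independent windows that does not depend on $H$. An online version applies to any sufficiently long bounded sequence, with no stochastic assumption.

Our gains are absolute differences in normalized error. The main bound is vacuous when all horizons are comparable to $h$, as they are in the benchmark configurations of Das et al. It describes how the width must grow with the horizon.

## 2 Background and Related Work

Explanations for the strength of linear forecasters fall into two groups. The first studies the *model class*. Toner and Darlow (2024) show that popular linear architectures essentially reduce to linear regression, and Li et al. (2023) trace their accuracy to periodicity. The second fixes a *model of the data*. It includes spectral filtering for LDS (Hazan et al., 2017) and the bound of Das et al. (2023). Zhou et al. (2025) prove that linear self-attention cannot improve on linear regression for autoregressive data. Spectral filtering also extends to non-linear systems, with guarantees that depend on the conditioning of a linear observer (Dogariu et al., 2025; Galanti et al., 2026). Cakiroglu et al. (2026) show that the spectrum of a series does not determine the margin of non-linear models over linear ones. We know of no earlier bound on that margin across horizons that holds for all stationary series.

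Sharan et al. (2018) bound the cost of a short context for hidden Markov models by the logarithm of the number of states, and Park and Tu (2026) treat continuous states. Their short-context predictor is a Bayes posterior, whereas ours is linear.

The idea that an arbitrary sequence is predictable at most scales comes from selective prediction (Drucker, 2013; Qiao and Valiant, 2019, 2021). There one predicts a statistic of the next window, or selects a model from a fixed finite class. We predict every coordinate of the window and compete with all encoders. Related devices in ergodic theory are square functions over dyadic times (Jones et al., 1996) and entropy increments over scales (Hochman and Shmerkin, 2012). A quadratic potential of the square-function type gives $O(h/\varepsilon^2)$ exceptional horizons in our problem. We obtain $O(\varepsilon^{-1}\log(h/\varepsilon))$.

Our potential is a truncated von Neumann entropy of the Toeplitz covariance matrix. Without truncation, this entropy is the logarithm of the effective rank of Roy and Vetterli (2007). We estimate its increments with the inequality of Golden (1965) and Thompson (1965), using eigenvector overlaps in the manner of Nussbaum and Szkoła (2009).

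## 3 Problem Setting

### 3.1 Notation

We write $x_+=\max(x,0)$ and $y_{i:j}=(y_i,\dots,y_j)^\top$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a positive semidefinite matrix $Z$, $\operatorname{top}_h(Z)$ is the sum of its $h$ largest eigenvalues, or its trace if it has fewer than $h$. Equivalently, it is the maximum of $\operatorname{tr}(\Pi Z)$ over orthogonal projections $\Pi$ of rank at most $h$.

### 3.2 Multivariate Forecasting

We call a real process $(y_t)_{t\in\mathbb Z}$ *stationary* if $\mathbb E\,y_ty_{t+k}=c(k)$ does not depend on $t$. We always normalize so that $c(0)\le1$. No mixing, ergodicity or Gaussianity is assumed.

This covers global models on multivariate data. If one of several stationary channels is chosen at random, the result is stationary, and its error is the average over channels. It also covers any finite dataset, whatever its trends and seasonality, if we choose a channel and a cyclic shift uniformly at random.

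At horizon $H$, the normalized look-back and target are
$$X=H^{-1/2}y_{-H+1:0},\qquad Y=H^{-1/2}y_{1:H}.$$
A forecast is a random vector $F\in\mathbb R^H$, and $\ell(F)=\mathbb E\|Y-F\|^2$ is its Mean Squared Error (MSE) per time-step. The best linear model has error
$$\ell_{\rm lin}(H)=\min_W\ell(WX).$$
We fix an integer $H_0\ge1$ and consider the horizons $H_j=2^jH_0$.

## 4 Model

**Definition 4.1.** A *forecaster of width $h$* is a forecast
$$F=WX+Ve,$$
where $W\in\mathbb R^{H\times H}$ and $V\in\mathbb R^{H\times h}$ are deterministic and $e\in\mathbb R^h$ is any random vector. The *gain* at horizon $H$ is
$$G_h(H)=\ell_{\rm lin}(H)-\inf_F\ell(F),$$
where the infimum is over forecasters of width $h$.

**Encoding.** The code $e$ is unrestricted. It may come from an MLP or a Transformer of any size, and it may depend on any information, including future covariates. A different model may be used at each horizon.

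**Decoding.** The matrix $V$ is the linear head and $W$ is the global residual connection. A bias counts as one coordinate of $e$. Thus every network with a linear last layer is covered. TiDE also has a non-linear temporal decoder, which we treat in Section 5.4.

**Look-back.** The linear model reads only the last $H$ values of its own channel. Theorem 5.1 remains true if both it and the residual connection read any $L\ge H$ values (see Lemma A.1).

## 5 Theoretical Results

All proofs are in Appendix A.

### 5.1 Long-Term Time-Series Forecasting

**Theorem 5.1 (Total gain over horizons).** *For every stationary process with $c(0)\le1$, every $h\ge1$ and every $\varepsilon>0$,*
$$\sum_{j=0}^\infty\big(G_h(H_j)-\varepsilon\big)_+\le\log_2\Big(1+\frac{6h}{\varepsilon}\Big).$$

So the gain exceeds $2\varepsilon$ at no more than $\varepsilon^{-1}\log_2(1+6h/\varepsilon)$ of these horizons. Taking $\varepsilon=1/J$ gives
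$$\frac1J\sum_{j<J}G_h(H_j)\le\frac{1+\log_2(1+6hJ)}{J}.\tag{1}$$
An average gain of $\alpha$ over the dyadic horizons up to $H$ therefore requires width $H^{\alpha-o(1)}$, whatever the encoder. The constant in front of the logarithm sets this exponent, and it is optimal.

**Theorem 5.2 (Matching lower bound).** *For every $\delta>0$ there is $n_0$ such that the following holds whenever $h\ge n_0$ and $0<\varepsilon\le1/n_0$. There is a periodic sequence which, under a uniformly random shift, has $c(0)=1$ and*
$$\sum_{j=0}^\infty\big(G_h(2^j)-\varepsilon\big)_+\ge(1-\delta)\log_2\frac h\varepsilon .$$
*These gains are attained by codes that are functions of $y_0$ alone.*

A simpler example shows that the exponent in (1) is attained.

**Example 5.3.** For each $p$ there is a sequence of period $p$, with distinct values within a period, whose random shift has $c(k)=\mathbf 1\{p\mid k\}$ (Lemma A.4). If $2H\le p$, then $X$ and $Y$ are uncorrelated. Hence $\ell_{\rm lin}(H)=1$ and $G_h(H)=\min(1,h/H)$, although $y_0$ determines the whole future.

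### 5.2 Seasonality and Non-linear Dynamics

We now allow any architecture. Let $\mathcal F$ be the information available at time $0$. The Bayes forecast $\mathbb E[Y\mid\mathcal F]$ has error $\ell^*(H)$, and no forecaster that uses this information does better. Fix $0<\varepsilon\le1$ and consider four settings.

1. **LDS.** Here $z_{t+1}=Az_t+\eta_t\in\mathbb R^d$ and $y_t=Cz_t+\xi_t$, all square integrable, with $\mathbb E[\eta_t\mid\mathcal F]=0$ and $\mathbb E[\xi_{t+1}\mid\mathcal F]=0$ for $t\ge0$. Set $r=d$.

2. **Hidden Markov models.** There are $n$ states, and $\mathcal F$ consists of the states and observations up to time $0$. Set $r=n$.

3. **Bounded predictive information.** Here $\mathcal F$ is generated by a variable $\zeta$. For every $H$, the Rényi divergence of order two from the law of $(\zeta,y_{1:H})$ to the product of its marginals is at most $B$ bits. Set $r=2^B/\varepsilon$.

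4. **Seasonality with non-linear amplitudes.** The real series is
$$y_t=\sum_{l=1}^s f_l(z_t)\,e^{i(\omega_lt+\varphi_l)}+\xi_t .$$
The chain $z_t$ is a stationary Markov chain on any space, and the $f_l$ are square integrable. The random variables $e^{i\varphi_l}$ are orthonormal, and the noise is i.i.d. and centered. The chain, phases and noise are independent, and $\mathcal F$ consists of the phases and the history of the chain and noise. The transition operator on $L^2$ satisfies $\|P^{k+1}-P^k\|\le K/k$ for all $k\ge1$, with $K\ge1$. Set $r=10Ks/\varepsilon$.

In the last setting, $K=1$ is allowed whenever $0\preceq P\preceq I$, which includes every lazy reversible chain. This is the non-linear counterpart of the assumption of Das et al., with the gap removed. A term of frequency zero models a stochastic level that may drift arbitrarily slowly.

**Theorem 5.4 (Unlimited width).** *If $y$ is stationary with $c(0)\le1$, then in each of the four settings*
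$$\sum_{j=0}^\infty\big(\ell_{\rm lin}(H_j)-\ell^*(H_j)-2\varepsilon\big)_+\le\log_2\Big(1+\frac{6r}{\varepsilon}\Big).$$

Example 5.3 belongs to all four settings, with $d=n=2^B=s=p$ and $K=1$. For $H_0=1$ its left-hand side is at least $(1-2\varepsilon)\lfloor\log_2p\rfloor$. Hence the coefficient one in front of $\log_2d$, $\log_2n$, $B$ and $\log_2s$ cannot be reduced. Doubling the number of seasonal frequencies adds about one horizon doubling to the worst-case advantage of non-linear models.

### 5.3 Training the Linear Model

For $\lambda>0$, call a sequence $(\Delta_j)$ a *$\lambda$-budget* if $\Delta_j\ge0$ and $\sum_j\Delta_j\le\log_2(1+3/\lambda)$.

**Theorem 5.5 (Learning).** *Let $0<\lambda\le1/2$.*

*(a) Let $y$ be stationary with $|y_t|\le1$. At horizon $H_j$, let $\hat W$ minimize $\frac1N\sum_i\|Y_i-WX_i\|^2+\lambda\|W\|_F^2$ over $N\ge1/\lambda$ independent copies of $(X,Y)$. There is a $\lambda$-budget such that, for all $j$, all $h$ and all forecasters $F=WX+Ve$ of width $h$,*
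$$\mathbb E\,\ell(\hat WX)\le\ell(F)+\lambda\|W\|_F^2+\Delta_j+2h\lambda+\frac3{\lambda N}.$$

*(b) Let $y_1,\dots,y_T\in[-1,1]$ be arbitrary. Let $(X_t,Y_t)$ be the window with origin $t$, and put $\hat\ell(F)=\frac1T\sum_{t=H}^{T-H}\|Y_t-F_t\|^2$. There is an online linear forecaster $\hat F_t=W_tX_t$, with $W_t$ computed from $y_{1:t}$, with the following guarantee. For every sequence there is a $\lambda$-budget such that, at every horizon $H_j\le\lambda^4T$,*
$$\hat\ell(\hat F)\le\hat\ell(F)+2\lambda\|W\|_F^2+\Delta_j+(2h+5)\lambda$$
*for all $F_t=WX_t+Ve_t$ of width $h$, even if $W$, $V$ and the codes are chosen in hindsight.*

For a competitor with $W=0$ and $N\ge4h$, the choice $\lambda=(hN)^{-1/2}$ in (a) gives excess error $\Delta_j+5\sqrt{h/N}$. The number of windows can thus be far smaller than the look-back.

### 5.4 Ablation Study

We now examine which parts of the setting are needed.

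**Temporal Decoder.** TiDE applies a small ReLU network at each step of the horizon. We omit layer normalization in that network and suppose that its covariates are determined by a calendar variable $\kappa$ with $p$ values. Its output then has the form
$$\hat y_t=(Wy_{-H+1:0})_t+v_t^\top e+b_{t,0}(\kappa)+\sum_ka_k\,\mathrm{ReLU}\big(w_{t,k}^\top e+b_{t,k}(\kappa)\big),\qquad e\in\mathbb R^h.$$
Suppose that the input of the $k$-th unit is always at most $\beta_k$ in absolute value, and that $\sum_k|a_k|\beta_k\le\Gamma$ for a fixed $\Gamma>0$. Let $\tilde G(H)$ be the supremum of the gains of such models. The dependence on the width is still logarithmic.

**Corollary 5.6.** *For every stationary process with $c(0)\le1$ and every $0<\varepsilon\le1$,*
$$\sum_j\big(\tilde G(H_j)-2\varepsilon\big)_+\le\lceil\Gamma/\varepsilon\rceil\log_2(h+1)+\log_2(7p/\varepsilon).$$

Some restriction on the decoder is necessary. In Example 5.3, a lookup table applied to the scalar code $y_0$ has gain one at $\lfloor\log_2p\rfloor$ dyadic horizons, and the period is arbitrary.

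**Future Covariates.** Let $y$ be white noise and let a future covariate reveal $y_t$. Passing it directly to the output at step $t$ gives gain one at every horizon. Passing it through a linear head of width $h$ gives at most $h/H$. This shows why a direct path for covariates, as in TiDE, is useful.

**Exceptional Horizons.** Lemma A.5 shows that, for large $h$, a gain close to one can be placed at an arbitrarily long horizon. No bound that is uniform over processes can tend to zero at each individual horizon.

## 6 Conclusion

We determined, to leading order, the total gain over dyadic horizons that an arbitrary encoder with a width-$h$ linear head can have over a linear forecaster on stationary data. The answer, $\log_2(h/\varepsilon)$, does not depend on the encoder. A sustained advantage requires a head whose width grows polynomially with the horizon, or a different decoding mechanism. It would be interesting to find the optimal dependence on $\Gamma$ in Corollary 5.6, and to decide whether Shannon information can replace Rényi information in Theorem 5.4.

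## A Theoretical Analysis

### A.1 Proof of Theorem 5.1

We first identify the gain with the leading eigenvalues of the residual covariance of the linear model. We then bound these by the decrease of a potential when the horizon doubles. The potential is bounded, so the theorem follows by telescoping.

For $\lambda\ge0$, define the positive semidefinite matrix $Z_\lambda$ by
$$v^\top Z_\lambda v=\min_w\ \mathbb E(v^\top Y-w^\top X)^2+\lambda\|w\|^2 .\tag{2}$$
Then $\operatorname{tr}Z_\lambda=\min_W\{\ell(WX)+\lambda\|W\|_F^2\}\le1$. Let $W_\lambda$ attain this minimum.

**Lemma A.1.** *Every forecaster $F=WX+Ve$ of width $h$ satisfies*
$$\ell(F)+\lambda\|W\|_F^2\ge\operatorname{tr}Z_\lambda-\operatorname{top}_h(Z_\lambda).$$
*Moreover, $G_h(H)=\operatorname{top}_h(Z_0)\le\operatorname{top}_h(Z_\lambda)$, and a longer look-back cannot increase $G_h(H)$.*

*Proof.* Let $(v_i)$ be an orthonormal basis of the orthogonal complement of the range of $V$. Then
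$$\ell(F)+\lambda\|W\|_F^2\ge\sum_i\Big(\mathbb E(v_i^\top Y-v_i^\top WX)^2+\lambda\|W^\top v_i\|^2\Big)\ge\sum_iv_i^\top Z_\lambda v_i,$$
which gives the inequality. For $\lambda=0$, equality holds when the columns of $V$ are leading orthonormal eigenvectors of $Z_0$, $W=W_0$ and $e=V^\top(Y-W_0X)$. Finally, (2) increases with $\lambda$ and decreases when coordinates are added to $X$. ∎

Let $\Sigma_H=\frac1H[c(i-k)]_{i,k=1}^H$, which has trace $c(0)\le1$. For $\lambda>0$, put
$$\phi(x)=x\log_2(1+3x/\lambda),\qquad\Psi(H)=\operatorname{tr}\phi(\Sigma_H),\qquad\Delta(H)=\Psi(H)-\Psi(2H).$$
The eigenvalues of $\Sigma_H$ are nonnegative and sum to at most one, so
$$0\le\Psi(H)\le\log_2(1+3/\lambda).\tag{3}$$

**Proposition A.2 (One doubling).** *For all $H$, $h$ and $\lambda>0$, we have $\Delta(H)\ge0$ and*
$$\operatorname{top}_h(Z_\lambda)\le\Delta(H)+2h\lambda .$$

We need a scalar inequality.

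**Lemma A.3.** *For $x,y\ge0$,*
$$\frac{\phi(x)+\phi(y)}2-\phi\Big(\frac{x+y}2\Big)\ge\frac{\lambda(x-y)^2}{2(x+\lambda)(y+\lambda)}.$$

*Proof.* Direct integration gives
$$\phi(x)=\frac1{\ln2}\int_{\lambda/3}^\infty\Big(\frac v{x+v}-1+\frac xv\Big)dv.\tag{4}$$
By homogeneity we may take $\lambda=1$, and we may assume $x\ne y$. Put $q(w)=(1+xw)(1+yw)$ and $Q=q(1)>1$. Substituting $w=1/v$ in (4), the left-hand side of the lemma equals
$$\frac{(x-y)^2}{2\ln2}\int_0^3\frac{dw}{q(w)\,(2+(x+y)w)}.$$
We must show that this integral is at least $(\ln2)/Q$.

On $[0,1]$, convexity gives $q(w)\le1+(Q-1)w$, and also $x+y\le Q-1$. This interval therefore contributes at least
$$\frac1{Q-1}\ln\frac{2Q}{Q+1}=\frac{\ln2}Q-\frac{\psi(Q)-\psi(1)}{Q(Q-1)},\qquad\psi(Q)=Q\ln(1+1/Q).$$
With $z=1/(Q+1)\le1/2$,
$$\psi'(Q)=-\ln(1-z)-z\le\frac{z^2}2+\frac{z^3}{3(1-z)}\le\frac56z^2 .$$
Integrating gives $\psi(Q)-\psi(1)\le\frac5{12}\frac{Q-1}{Q+1}$. So the shortfall is at most $\frac5{12Q(Q+1)}$.

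On $[1,3]$ we have $q(w)\le Qw^2$ and $2+(x+y)w\le(Q+1)w$. This interval contributes at least $\frac4{9Q(Q+1)}$, which exceeds the shortfall. ∎

*Proof of Proposition A.2.* The second-moment matrix of the concatenation of $X$ and $Y$ is $2\Sigma_{2H}$. Split the columns of its symmetric square root into two halves, $S=[S_-\ S_+]$, and let $M_\pm=S_\pm S_\pm^\top$. We use three facts.

- The average $(M_-+M_+)/2$ equals $\Sigma_{2H}$.
- Each $M_\pm$ has the same nonzero eigenvalues as $S_\pm^\top S_\pm=\Sigma_H$.
- The matrix $R$ that reverses coordinates commutes with the symmetric Toeplitz matrix $\Sigma_{2H}$, and hence with $S$. It exchanges the two halves, so $RM_-R=M_+$.

*Step 1: the residual.* Let $A_\pm=M_\pm+\lambda I$. Solving (2) gives
$$Z_\lambda=S_+^\top\big(I-S_-(S_-^\top S_-+\lambda I)^{-1}S_-^\top\big)S_+=\lambda S_+^\top A_-^{-1}S_+ .$$
Its nonzero eigenvalues are those of $\lambda A_-^{-1/2}M_+A_-^{-1/2}\preceq\lambda A_-^{-1/2}A_+A_-^{-1/2}$. Writing $t_i>0$ for the eigenvalues of $A_-^{-1}A_+$, we obtain
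$$\operatorname{top}_h(Z_\lambda)\le2h\lambda+\lambda\sum_i(t_i-2)_+ .$$
Conjugation by $R$ turns $A_-^{-1}A_+$ into its inverse. The multiset $\{t_i\}$ is thus invariant under $t\mapsto1/t$, and
$$\lambda\sum_i(t_i-2)_+\le\lambda\sum_{t_i>1}\Big(t_i+\frac1{t_i}-2\Big)=\frac\lambda2\operatorname{tr}\big(A_-^{-1}A_++A_+^{-1}A_--2I\big)=:D.$$

Let $(u_i^-)$ and $(u_i^+)$ be orthonormal eigenbases of $M_-$ and $M_+$, with common eigenvalues $x_i$. The matrix $p_{ik}=\langle u_i^-,u_k^+\rangle^2$ is doubly stochastic. Expanding the trace gives
$$D=\sum_{i,k}p_{ik}\frac{\lambda(x_i-x_k)^2}{2(x_i+\lambda)(x_k+\lambda)}\ge0.\tag{5}$$

*Step 2: the potential.* The Golden–Thompson inequality states that $\operatorname{tr}e^{U+U'}\le\operatorname{tr}(e^Ue^{U'})$ for symmetric matrices $U,U'$. For $a>0$ it yields
$$\operatorname{tr}e^{-a\Sigma_{2H}}\le\sum_{i,k}p_{ik}\,e^{-a(x_i+x_k)/2}.$$
Multiply by $e^{-av}$, where $v>0$, and integrate over $a$. This gives
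$$\operatorname{tr}(\Sigma_{2H}+vI)^{-1}\le\sum_{i,k}p_{ik}\Big(\frac{x_i+x_k}2+v\Big)^{-1}.$$
For affine functions the corresponding comparison is an equality. Hence (4) implies
$$\Psi(2H)\le\sum_{i,k}p_{ik}\,\phi\Big(\frac{x_i+x_k}2\Big),\qquad\text{while}\qquad\Psi(H)=\sum_{i,k}p_{ik}\frac{\phi(x_i)+\phi(x_k)}2 .$$
Lemma A.3 and (5) now give $\Delta(H)\ge D$, which completes the proof. ∎

By (3) and telescoping, $\Delta_j=\Delta(H_j)$ is a $\lambda$-budget. Take $\lambda=\varepsilon/(2h)$. Lemma A.1 and Proposition A.2 give $(G_h(H_j)-\varepsilon)_+\le\Delta_j$, and summing over $j$ proves Theorem 5.1. ∎

**Remark.** Take $h=H$ and let $\lambda\to0$ in Proposition A.2. With $\mathsf S(\Sigma)=-\operatorname{tr}\Sigma\log_2\Sigma$, we get
$$\ell_{\rm lin}(H)\le\mathsf S(\Sigma_{2H})-\mathsf S(\Sigma_H).$$
For $c(0)=1$, the linear error is at most the growth of the log effective rank over one doubling. White noise gives equality.

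### A.2 Proof of Theorem 5.2

We build a spectral measure by repeatedly splitting its atoms, each at its own time scale. We then realize the measure by a periodic sequence, using the following lemma.

**Lemma A.4.** *Let $\mu$ be a symmetric probability measure on the circle, supported on finitely many rational multiples of $2\pi$. There is a periodic sequence, with distinct values within a period, whose uniform shift has $c(k)=\int e^{ik\omega}d\mu$.*

*Proof.* Take
$$u_t=\sqrt{\mu\{0\}}+(-1)^t\sqrt{\mu\{\pi\}}+\sum_{0<\omega<\pi}2\sqrt{\mu\{\omega\}}\cos(\omega t+\varphi_\omega).$$
Orthogonality over a period gives the covariance. If $t$ and $t'$ differ modulo the least common period of the atoms, then $u_t-u_{t'}$ is a nonzero trigonometric polynomial in the phases. Almost every choice of phases therefore works. ∎

For any finite positive measure $\mu$ on the circle, let $Z(H,\mu)$ be the Hermitian matrix of the form
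$$v\mapsto\frac1H\min_{w\in\mathbb C^H}\int\Big|\sum_{t=1}^Hv_te^{it\omega}-\sum_{t=0}^{H-1}w_te^{-it\omega}\Big|^2d\mu(\omega).$$
For the spectral measure of a real process, this is $Z_0$. The definition shows that $Z$ is homogeneous and superadditive in $\mu$, and hence monotone. Rotating $\mu$ preserves its eigenvalues, and reflecting $\mu$ replaces it by its complex conjugate. If $\mu$ has at least $H$ atoms, then $Z(H,\mu)$ is the Schur complement of an invertible moment matrix. It is then continuous at $\mu$ under weak convergence.

Below, $C$ denotes absolute constants.

**Lemma A.5.** *Let $\tau\ge n\ge32$ be powers of two. There is a probability measure $\nu_{n,\tau}$ on the multiples of $2\pi/(n\tau)$ with the following properties.*

1. *It has at least $(n-1)\tau$ atoms, and it converges weakly to $\delta_0$ as $\tau\to\infty$.*
2. *Its atoms have mass at most $1/n$, and its entropy is at most $\log_2n+C$. For $\theta\le1$, the atoms lighter than $\theta$ have total mass at most $C\sqrt{n\theta}$.*
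3. *For $m=2,4,8,\dots,n/4$,*
$$\operatorname{top}_nZ(m\tau,\nu_{n,\tau})\ge1-\frac1m-\frac{2m}n .$$
*These lower bounds sum to at least $\log_2n-4$.*

*Proof.* Take $n$ independent random signs, hold each for $\tau$ steps, repeat periodically, and shift by a uniform offset. The covariance is $(1-|t|/\tau)_+$ for $|t|\le n\tau/2$. Let $\nu_{n,\tau}$ be its spectral measure. Its mass at $2\pi k/(n\tau)$, for $-n\tau/2<k\le n\tau/2$, is
$$\pi_k=\frac1n\left(\frac{\sin(\pi k/n)}{\tau\sin(\pi k/(n\tau))}\right)^2\le\min\Big(\frac1n,\frac n{4k^2}\Big),\qquad\pi_0=\frac1n .$$
This vanishes only at nonzero multiples of $n$, and the covariance tends pointwise to one as $\tau\to\infty$. This proves (1).

Since $\sum_{k\in\mathbb Z}n/(n^2+k^2)\le4$, Gibbs' inequality bounds the entropy by
$$\sum_k\pi_k\log_2\big(4n(1+k^2/n^2)\big)\le\log_2n+C.$$
Also $\sum_k\min(\theta,n/(4k^2))\le C\sqrt{n\theta}$. This proves (2).

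For (3), put $H=m\tau$ and condition on the offset. The look-back and horizon together meet at most $2m+1\le n$ blocks, so the signs of these blocks are independent. Exactly $m$ blocks meet the horizon and miss the look-back. Their intersections $b$ with the horizon cover at least $H-\tau$ points, and
$$Z\succeq\frac1H\,\mathbb E\sum_b\mathbf 1_b\mathbf 1_b^\top .$$
Let $\Pi$ project onto the vectors that are constant on each of $n$ equal consecutive cells of the horizon. Then $\|\Pi\mathbf 1_b\|^2\ge|b|-2H/n$, so $\operatorname{tr}(\Pi Z)\ge1-1/m-2m/n$. There are $\log_2n-2$ values of $m$, and each of the two subtracted terms sums to at most one. ∎

*Proof of Theorem 5.2.* Fix a large power of two $n$, and assume $h\ge2n$ and $\varepsilon\le n^{-3}$. Here $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, uniformly in $h$ and $\varepsilon$. Put $k=\lfloor h/2\rfloor$ and define the score
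$$\mathcal S(\mu)=\sum_j\big(\operatorname{top}_kZ(2^j,\mu)-\varepsilon\big)_+ .$$

To *split* an atom of mass $w\ge n\varepsilon$ with parameter $n'$, a power of two in $[n,k]$, replace it by $w\nu_{n',\tau}$ rotated to its location. We treat the atoms as leaves of a tree and keep them distinct even if their locations coincide. By monotonicity and Lemma A.5, the horizons $2\tau,4\tau,\dots,n'\tau/4$ contribute at least
$$w(\log_2n'-4)-\varepsilon\log_2n'\ge(1-o(1))\,w\log_2n'\tag{6}$$
to the score.

At the $i$-th split, choose $\tau$ so large that these horizons exceed all earlier ones and the earlier contributions decrease by at most $2^{-i}$ in total. Weak continuity permits this, because after each split the measure has at least as many atoms as the largest horizon used so far. The contributions (6) thus add up, with a total loss of at most one.

*First stage.* Start from $\delta_0$. Split leaves of mass at least $n^3\varepsilon$ with parameter $n$ until none remains. This terminates, since masses decrease by a factor of at least $n$ per level. The entropy of the leaves is at least $\log_2(1/(n^3\varepsilon))$. By the chain rule, it is at most $(\log_2n+C)\sum w$, where the sum is over the nodes that were split. This stage therefore contributes at least
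$$(1-o(1))\log_2\frac1{n^3\varepsilon}.$$

At a split node of mass $w$, the children lighter than $n\varepsilon$ carry a fraction at most $Cn^{-1/2}\sqrt{n^3\varepsilon/w}$ of its mass. Along any path from the root, the numbers $\sqrt{n^3\varepsilon/w}$ at split nodes sum to at most two. Hence the leaves lighter than $n\varepsilon$ have total mass at most $2Cn^{-1/2}$.

*Second stage.* Split each leaf of mass at least $n\varepsilon$ once, taking $n'$ to be the largest power of two not exceeding $k$. This contributes at least $(1-o(1))\log_2(h/4)$. The resulting probability measure satisfies
$$\mathcal S(\mu)\ge(1-o(1))\log_2\frac h{4n^3\varepsilon}-1 .$$
Choose $n$ in terms of $\delta$, and then $n_0$ in terms of $n$ and $\delta$. This makes $\mathcal S(\mu)\ge(1-\delta)\log_2(h/\varepsilon)$.

Finally, let $\mu'$ be the average of $\mu$ and its reflection. Superadditivity gives $Z(H,\mu')\succeq\operatorname{Re}Z(H,\mu)$. Projecting onto the span of the real and imaginary parts of $k$ leading eigenvectors of $Z(H,\mu)$ shows that
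$$\operatorname{top}_{2k}Z(H,\mu')\ge\operatorname{top}_kZ(H,\mu).$$
Realize $\mu'$ by Lemma A.4. Lemma A.1 gives the claimed bound. The value $y_0$ determines the shift, so it also determines the optimal code. ∎

### A.3 Proof of Theorem 5.4

Write $m=\mathbb E[Y\mid\mathcal F]$. It suffices to find, for each $H$, a deterministic orthogonal projection $\Pi$ of rank at most $r$ with $\mathbb E\|m-\Pi m\|^2\le\varepsilon$. Then $\Pi m$ has width $\lfloor r\rfloor$ and error at most $\ell^*(H)+\varepsilon$, and Theorem 5.1 applies.

In setting 1, $\mathbb E[y_t\mid\mathcal F]=CA^t\,\mathbb E[z_0\mid\mathcal F]$, so $m$ lies in a fixed subspace of dimension at most $d$. In setting 2, $m$ takes at most $n$ values.

In setting 3, the operator $f\mapsto\mathbb E[f(y_{1:H})\mid\zeta]$ has the density ratio as its kernel. Its squared Hilbert–Schmidt norm is therefore at most $2^B$, and at most $2^B/\varepsilon$ of its singular values exceed $\sqrt\varepsilon$. Discarding the others changes each $\mathbb E[y_t\mid\zeta]$ by at most $\varepsilon$ in mean square. The resulting forecast lies in a fixed subspace of dimension at most $2^B/\varepsilon$.

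In setting 4, orthonormality of the phases gives $\sum_l\|f_l\|^2\le1$, and
$$\mathbb E[y_t\mid\mathcal F]=\sum_le^{i(\omega_lt+\varphi_l)}(P^tf_l)(z_0).$$
Replace this by zero for $t\le\varepsilon H/2$, at a cost of at most $\varepsilon/2$. Divide the remaining times into groups within which the ratio of any two times is at most $1+\sqrt{\varepsilon/2}/K$. The number of groups needed is at most
$$\left\lceil\frac{\ln(2/\varepsilon)}{\ln(1+\sqrt{\varepsilon/2}/K)}\right\rceil\le\frac{5K}\varepsilon .$$
In each group, replace $P^t$ by $P^{t'}$, where $t'$ is its first time. Since $\|P^t-P^{t'}\|\le K(t-t')/t'\le\sqrt{\varepsilon/2}$, this costs at most another $\varepsilon/2$. The approximation lies in a fixed complex subspace with $s$ dimensions per group. Its real part is at least as accurate, and lies in a real subspace of dimension at most $10Ks/\varepsilon$. ∎

### A.4 Proof of Theorem 5.5

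Lemma A.1 and Proposition A.2 give, for every forecaster of width $h$,
$$\operatorname{tr}Z_\lambda\le\ell(F)+\lambda\|W\|_F^2+\Delta_j+2h\lambda.\tag{7}$$
It remains to compare each learner with $\operatorname{tr}Z_\lambda$.

(a) We use the leave-one-out argument (Zhang, 2003). Draw $N+1$ windows, and let $\tilde W$ minimize $\sum_i\|Y_i-WX_i\|^2+\lambda N\|W\|_F^2$. Let $W^{(i)}$ be the minimizer with the $i$-th window removed, which has the law of $\hat W$. The Sherman–Morrison formula gives
$$Y_i-W^{(i)}X_i=\Big(1+X_i^\top\Big(\sum_{l\ne i}X_lX_l^\top+\lambda NI\Big)^{-1}X_i\Big)(Y_i-\tilde WX_i).$$
The scalar factor is at most $1+1/(\lambda N)$, because $\|X_i\|\le1$. Average over $i$ and compare the objective at $\tilde W$ with its value at $W_\lambda$. This yields
$$\mathbb E\,\ell(\hat WX)\le\Big(1+\frac1{\lambda N}\Big)^2\operatorname{tr}Z_\lambda\le\operatorname{tr}Z_\lambda+\frac3{\lambda N}.$$
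Now apply (7).

(b) Apply (7) to the uniform cyclic shift of the sequence. Fewer than $2H$ windows wrap around. Set $e_t=0$ on these, so that each has loss at most $2+2\|W\|_F^2$. Since $4H/T\le4\lambda^4\le\lambda$,
$$\ell(F)\le\hat\ell(F)+\lambda+\lambda\|W\|_F^2 .$$

The matrix $W_\lambda$ lies in the Frobenius ball of radius $\rho=\lambda^{-1/2}$. On this ball, the losses $\|Y_t-WX_t\|^2$ are convex and have gradients of norm at most $4\rho$. Projected online gradient descent from zero, with step size $1/(4\sqrt n)$, then has regret at most $4\rho^2\sqrt n$ over at most $n$ rounds (Zinkevich, 2003).

Run one copy for each residue of $t$ modulo $H$, as in Weinberger and Ordentlich (2002). Each copy sees its previous target before it must forecast again, and it plays at most $T/H$ rounds. Hence
$$\hat\ell(\hat F)\le\ell(W_\lambda X)+\frac4\lambda\sqrt{H/T}\le\operatorname{tr}Z_\lambda+4\lambda .$$
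Combining the last two displays with (7) proves the claim. ∎

### A.5 Proof of Corollary 5.6

Let $m=\lceil\Gamma/\varepsilon\rceil$. On $[-1,1]$, the Chebyshev expansion of the absolute value is
$$|x|=\frac2\pi+\frac4\pi\sum_{k\ge1}\frac{(-1)^{k+1}}{4k^2-1}T_{2k}(x).$$
Truncating it approximates $\mathrm{ReLU}(x)=(x+|x|)/2$ to within $1/(\pi m)$ by a polynomial of degree at most $m$. Substitute a rescaled copy for each unit. Every output changes by at most $\varepsilon/\pi$.

A model with positive gain has MSE at most one, so its MSE increases by at most $2\varepsilon/\pi+\varepsilon^2/\pi^2\le\varepsilon$. Apart from the residual connection, the new model is linear in the monomials of degree at most $m$ in $e$, multiplied by indicators of $\kappa$. It therefore has width $h'=p(h+1)^m$, and $\tilde G(H)\le G_{h'}(H)+\varepsilon$. Theorem 5.1 bounds the sum by $\log_2(1+6h'/\varepsilon)\le\log_2(7h'/\varepsilon)$. ∎
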